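# THE OPTIMAL TRADE-OFF BETWEEN FUNCTION VALUES AND SUBGRADIENT DECAY FOR STRUCTURED MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $\Theta=f+g$ over an infinite-dimensional Hilbert space, where $f$ and $g$ are convex and $\nabla f$ is $L$-Lipschitz continuous. The algorithms are deterministic and evaluate $\mathrm{prox}_{\mu g}$ once per iteration, with a fixed index satisfying $\mu L\le1$. We ask for which coefficients such an algorithm can guarantee
$$2\mu\tau_N\big(\Theta(x_N)-\min\Theta\big)+\mu^2\sum_{n\le N}w_n\operatorname{dist}\big(0,\partial\Theta(x_n)\big)^2\le\operatorname{dist}(x_0,\operatorname{argmin}\Theta)^2 .$$
Among positive weights with $w_n\sim cn^2$, there are three regimes. For $0<c\le1/4$, the best growth of $\tau_N$ is $(1+\sqrt{1-4c})N^2/4$. For $1/4<c\le4/9$, the accelerated rate is lost and the best growth is $N^{1/\sqrt c+o(1)}$. For $c>4/9$, the inequality cannot be guaranteed for large $N$, even with $\tau_N=0$. For two families of weights, we also determine the best $\tau_N$ exactly at every horizon. In particular, FISTA and Nesterov's method are exactly optimal for their own weights. All the upper bounds are attained without the correction term of the algorithm CRIPGA.

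**Keywords.** Composite minimization; Fast decaying subgradients; Inertial-type algorithm; Lower complexity bound; Over-relaxation.

**2020 Mathematics Subject Classification.** 90C25, 90C60, 68Q25.

## 1. INTRODUCTION

This work examines how far the property of fast decaying subgradients can be strengthened, and at what cost in function values. Let $H$ be an infinite-dimensional real Hilbert space. We deal with the problem
$$\min\{\Theta(x):=f(x)+g(x):\ x\in H\},\tag{1.1}$$
under the following conditions:
$$\begin{aligned}&g:H\to(-\infty,\infty]\text{ is proper, convex and lower semi-continuous},\\ &f:H\to\mathbb R\text{ is convex and differentiable, and }\nabla f\text{ is }L\text{-Lipschitz continuous},\\ &S:=\operatorname{argmin}\Theta\ne\emptyset .\end{aligned}\tag{1.2}$$
We write $\bar\Theta=\Theta-\min\Theta$ and $R=\operatorname{dist}(x_0,S)$, where $x_0$ is the starting point.

Weng-Law and Maingé [23] recently studied the following method.

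**CRIPGA:**
$$\begin{aligned}z_n&=x_n-\theta_n(y_n-x_n)-\eta_n(x_n-z_{n-1}),\qquad \theta_n=\tfrac{\nu_n-(1-\kappa)\nu_{n+1}}{e_*+\nu_{n+1}},\\ x_{n+1}&=\mathrm{prox}_{\mu g}(z_n-\mu\nabla f(z_n)),\\ y_{n+1}&=(1-\kappa)y_n+\kappa x_n .\end{aligned}\tag{1.3}$$
Here $\kappa\in(0,2)$ is a relaxation factor and $\eta_n\to\varepsilon\in[0,1)$ is a correction coefficient. Under suitable conditions on the parameters, they obtain $\bar\Theta(x_n)=o(n^{-2})$ and $\sum_nn^2\|\xi_n^*\|^2<\infty$ for some $\xi_n^*\in\partial\Theta(x_n)$. Their energy inequality [23, (4.19)–(4.20)] bounds a multiple of the last function value plus a weighted sum of squared residuals. The parameters $\kappa$ and $\eta_n$ decide how the initial energy is shared between these two terms.

One may therefore ask which ways of sharing it are possible at all, whatever corrections are added to the algorithm.

**Definition 1.1.** Fix $x_0\in H$ and $\mu>0$ with $\mu L\le1$. At step $n\ge1$, an *algorithm* chooses a point $p_n\in H$ and receives $x_n=\mathrm{prox}_{\mu g}(p_n)$ and $g(x_n)$. The point $p_n$ may be any deterministic function of $f$ and of the earlier answers.

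Given $\tau\ge0$ and $w=(w_1,\dots,w_N)\in[0,\infty)^N$, the algorithm *attains* $(\tau,w)$ if
$$2\mu\tau\,\bar\Theta(x_N)+\mu^2\sum_{n=1}^Nw_n\operatorname{dist}\big(0,\partial\Theta(x_n)\big)^2\le R^2\tag{1.4}$$
for every problem (1.1)–(1.2). We denote by $\tau^*(w)$ the supremum of the numbers $\tau$ for which some algorithm attains $(\tau,w)$.

This class allows unlimited memory, restarts and adaptive coefficients. Each step provides the *computed subgradient*
$$\xi_n^*=\nabla f(x_n)+\mu^{-1}(p_n-x_n)\in\partial\Theta(x_n),$$
which is the one used in [23]. All our upper bounds hold with $\|\xi_n^*\|$ in place of the distance in (1.4). All our lower bounds use only problems with $f=0$.

Our first result (Theorem 5.1) gives $\tau^*(w)$ exactly for two families of weights, called light and heavy. Our second result (Theorem 5.3) treats the scale of weights that occurs in [23]. Among positive sequences $w_n\sim cn^2$, the best growth of $\tau=\tau_N$ is as follows.

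| Range of $c$ | Best growth of $\tau_N$ | Attained by |
|---|---|---|
| $0<c<1/4$ | $\kappa N^2/4$, where $\kappa=1+\sqrt{1-4c}$ | over-relaxation with factor $\kappa$ |
| $c=1/4$ | $N^2/4$ | FISTA |
| $1/4<c\le4/9$ | $N^{1/\sqrt c+o(1)}$ | inertia with stronger damping |
| $c>4/9$ | (1.4) is impossible for large $N$ | no algorithm |

Thus no algorithm improves the order $n^2$ of the weights in (1.4), and $1/4$ is the largest constant compatible with the rate $O(n^{-2})$.

The paper is organized as follows. Section 2 discusses earlier work and gives a reduction. Section 3 contains the Lyapunov analysis of two algorithms, and Section 4 contains the lower bounds. The main results are derived in Section 5, and Section 6 compares them with CRIPGA.

**Remark 1.2.** Replacing $(f,g)$ by $(\mu f,\mu g)$, we assume from now on that $\mu=1$ and $L\le1$. We write $\xi_n$ for $\xi_n^*$, and we set $W_n=w_1+\dots+w_n$ and $(t)_+=\max\{t,0\}$.

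## 2. CONNECTION WITH THE STATE OF THE ART

### 2.1. Existing upper bounds

Nesterov's method [19], Güler's first method [11] and FISTA [4] correspond to $\tau_N\sim N^2/4$. Güler's second method and the optimized gradient method of Kim–Fessler [13] gain a factor of two.

Kim–Fessler [14] introduced a family that interpolates between these methods, and used it to bound the smallest gradient norm. Weighted sums of squared gradients or subgradients were estimated by Shi–Du–Jordan–Su [20], Attouch–Chbani–Fadili–Riahi [2], Diakonikolas–Wang [5] and Maingé–Labarre [16], as well as in [23].

For $f=0$, our first algorithm is the proximal form of the family in [14], and we claim no novelty for its upper bound in that case. For $f\ne0$, it uses a second gradient evaluation, in the spirit of Monteiro–Svaiter [17].

Our second algorithm is the inertial forward-backward method with general momentum, whose function values were studied by Attouch–Cabot [1]. What is new is its energy, which includes the error of an aggregated linearization. We borrow that notion from bundle methods [15]. It produces weights of order $n^2$ even when the guaranteed rate for the values is close to $n^{-3/2}$.

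### 2.2. Existing lower bounds

For the function value alone, exact bounds are due to Drori [6] in the smooth case, and to Jang–Das Gupta–Ryu [12] in the composite and proximal cases. Drori [7] treats weighted initial conditions, and Grimmer–Jo–Park [9] treat terminal gradient criteria for fixed-step methods. These results concern the output of the algorithm. In (1.4) every query is charged, so an algorithm may profit from cautious queries, and the lower bound has to account for this.

Lemma 4.1 builds on the resisting oracle of Nemirovski–Yudin [18] and on the orthogonal constructions of [6, 8, 12]. Hard instances that depend on the history also appear in [10]. Our slopes react to the caution of each query, and the factorization (4.2) shows that caution never pays for light weights.

Lemma 4.2 adapts the record argument of Vernimmen–Glineur [22]. They use one-sided Huber functions to bound the last gradient of non-adaptive methods in terms of the initial function gap.

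To our knowledge, neither the optimal trade-off in (1.4) nor the thresholds $1/4$ and $4/9$ were previously known.

### 2.3. From minimal subgradients to computed subgradients

The next result allows us to prove lower bounds by looking only at computed subgradients.

**Proposition 2.1.** *Let $\mathcal A$ be an algorithm and let $\rho\in(0,1)$. There is an algorithm $\mathcal A_\rho$ for problems with $f=0$ that has the following property. Whenever $\mathcal A$ satisfies (1.4) on all these problems, $\mathcal A_\rho$ satisfies*
$$\rho^2\Big(2\tau\big(g(x_N)-\min g\big)+\sum_{n=1}^Nw_n\|p_n-x_n\|^2\Big)\le R^2\tag{2.1}$$
*on all of them.*

*Proof.* Let $G(y)=\min_x\{g(x)+\|x-y\|^2/(2(1-\rho))\}$. This function is convex and differentiable, and it has the same minimum and minimizers as $g$.

Given $p$, put $x=\mathrm{prox}_g(p)$, $\xi=p-x\in\partial g(x)$ and $y=x+(1-\rho)\xi$. Then $x=\mathrm{prox}_{(1-\rho)g}(y)$, so that
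$$\nabla G(y)=\xi,\qquad G(y)=g(x)+\tfrac{1-\rho}2\|\xi\|^2,\qquad y=\mathrm{prox}_{\rho G}(p).$$
The answer for $g$ at $p$ therefore determines the answer for $\rho G$ at $p$. Let $\mathcal A_\rho$ simulate $\mathcal A$ on $\rho G$. Inequality (1.4) for $\rho G$ gives (2.1), because $G(y)\ge g(x)$ and $\rho\ge\rho^2$. □

## 3. A GENERAL FRAMEWORK FOR THE UPPER BOUNDS

We attach two scalar recursions to $w=(w_1,\dots,w_N)$. The first one is
$$A_0=0,\qquad t_n=1+\sqrt{1+2A_{n-1}-w_n},\qquad A_n=A_{n-1}+t_n .\tag{3.1}$$
We call $w$ **light** if (3.1) is real and $0\le w_n\le A_n$ for $n\le N$. Equivalently, there are positive numbers $t_n$, with partial sums $A_n$, such that
$$w_n=2A_n-t_n^2,\qquad A_n\le t_n^2\le2A_n .\tag{3.2}$$

The second recursion, defined for positive weights, is
$$s_0=b_0=0,\qquad d_n=1+\frac{b_{n-1}}{\sqrt{w_n}},\qquad s_n=s_{n-1}+d_n,\qquad b_n=\sqrt{s_n^2-W_n}.\tag{3.3}$$
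We call $w$ **heavy** if (3.3) is real for $n\le N$ and
$$(w_{n+1}-s_n)\big(1-d_{n+1}^{-1}\big)\le w_n-s_n\quad(1\le n<N),\qquad s_N+b_N\le w_N .\tag{3.4}$$
Examples are given in Remark 5.2.

### 3.1. Two results of Lyapunov type

Both algorithms below compute
$$x_n=\mathrm{prox}_g\big(z_{n-1}-\nabla f(z_{n-1})\big).$$
Setting $r_n=z_{n-1}-x_n$, we have $\xi_n=r_n-\nabla f(z_{n-1})+\nabla f(x_n)$. Throughout this section, $q$ is the projection of $x_0$ onto $S$.

**Algorithm I (over-relaxation).** Given light weights, set $v_0=x_0$, $\sigma_n=A_n/t_n^2\in[\frac12,1]$ and
$$z_{n-1}=\frac{A_{n-1}x_{n-1}+t_nv_{n-1}}{A_n},\qquad v_n=v_{n-1}-t_n\big(\sigma_nr_n+(1-\sigma_n)\xi_n\big).\tag{3.5}$$

**Algorithm II (damped inertia).** Given $d_1=1$ and $d_n\ge1$, set $a_0=0$ and
$$z_{n-1}=x_{n-1}-(d_n-1)a_{n-1},\qquad a_n=\frac{x_{n-1}-x_n}{d_n}.\tag{3.6}$$

**Lemma 3.1.** *If $w$ is light, then Algorithm I attains $(A_N,w)$.*

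**Lemma 3.2.** *If $w$ is heavy, then Algorithm II, with $d_n$ given by (3.3), attains $(s_N+b_N,w)$.*

### 3.2. Proof of Lemma 3.1

We need a refined form of the proximal gradient inequality. Refinements of this kind are known (see, e.g., [21]). Put $\chi_n=\frac12(\|r_n\|^2-\|\xi_n\|^2)$.

**Proposition 3.3.** *For $\sigma\in[0,1]$ and $y\in H$, we have*
$$\Theta(y)\ge\Theta(x_n)+\langle\sigma r_n+(1-\sigma)\xi_n,\,y-x_n\rangle-\sigma\chi_n.\tag{3.7}$$

*Proof.* The inequality is affine in $\sigma$ and holds for $\sigma=0$, so it suffices to treat $\sigma=1$. Drop the indices and put $\delta=\nabla f(z)-\nabla f(x)=r-\xi$. Since $f$ is convex and $L\le1$,
$$\begin{aligned}g(y)&\ge g(x)+\langle r-\nabla f(z),y-x\rangle,\\ f(y)&\ge f(z)+\langle\nabla f(z),y-z\rangle,\\ f(z)&\ge f(x)+\langle\nabla f(x),r\rangle+\tfrac12\|\delta\|^2 .\end{aligned}$$
The sum of these inequalities is (3.7), because $\langle\delta,r\rangle-\frac12\|\delta\|^2=\chi$. □

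Let $\zeta_n=\sigma_nr_n+(1-\sigma_n)\xi_n$. We apply (3.7) at $y=x_{n-1}$ with weight $2A_{n-1}$ (omitted for $n=1$), and at $y=q$ with weight $2t_n$. As $A_nx_n-A_{n-1}x_{n-1}=t_nv_{n-1}-A_nr_n$, we obtain
$$2A_n\bar\Theta(x_n)-2A_{n-1}\bar\Theta(x_{n-1})\le2t_n\langle\zeta_n,v_{n-1}-q\rangle-2A_n\langle\zeta_n,r_n\rangle+2A_n\sigma_n\chi_n .$$
Set $V_n=2A_n\bar\Theta(x_n)+\|v_n-q\|^2$, with $V_0=R^2$. Using $A_n=\sigma_nt_n^2$, we deduce
$$\begin{aligned}V_n-V_{n-1}&\le t_n^2\big(\|\zeta_n\|^2-2\sigma_n\langle\zeta_n,r_n\rangle+\sigma_n^2\|r_n\|^2-\sigma_n^2\|\xi_n\|^2\big)\\&=t_n^2\big((1-\sigma_n)^2-\sigma_n^2\big)\|\xi_n\|^2=-w_n\|\xi_n\|^2 .\end{aligned}$$
Summing over $n$ proves the lemma. □

### 3.3. Proof of Lemma 3.2

**(A1) An aggregated linearization.** From (3.6) we have
$$d_na_n=(d_n-1)a_{n-1}+r_n.\tag{3.8}$$
Define affine functions by $\ell_0=0$ and
$$\ell_n=(1-d_n^{-1})\ell_{n-1}+d_n^{-1}\big(\Theta(x_n)-\chi_n+\langle r_n,\cdot-x_n\rangle\big).$$
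By (3.7), (3.8) and $d_1=1$, each $\ell_n$ with $n\ge1$ is a minorant of $\Theta$ with slope $a_n$. Hence $\Delta_n:=\Theta(x_n)-\ell_n(x_n)\ge0$, and the inequality $\ell_n(q)\le\min\Theta$ reads
$$\langle a_n,x_n-q\rangle\ge\bar\Theta(x_n)-\Delta_n.\tag{3.9}$$
For $n\ge1$, we introduce the energy
$$E_n(s,B,\omega)=\|x_n-q\|^2+2s\bar\Theta(x_n)+B\|a_n\|^2+2\omega\Delta_n,$$
and we put $E_0(0,0,0)=R^2$. The energy is non-decreasing in each of its three arguments.

**(A2) A one-step inequality.**

**Proposition 3.4.** *Consider step $n$ of Algorithm II and write $d=d_n$. Let $s,w\ge0$ be real numbers, with $s=0$ if $n=1$, and put $B^+=w(d-1)^2-w+(s+d)^2-s^2$. Then*
$$E_n(s+d,\,B^+,\,w-s-d)+w\|\xi_n\|^2\le E_{n-1}\big(s,\,w(d-1)^2,\,(w-s)(1-d^{-1})\big).\tag{3.10}$$

*Proof.* For $n=1$, we have $a_1=r_1$ and $\Delta_1=\chi_1$. Then (3.10) reads $\|x_1-q\|^2+2\bar\Theta(x_1)+\|\xi_1\|^2\le R^2$, which is (3.7) with $\sigma=1$ and $y=q$.

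Let $n\ge2$, and set
$$P=2\big(\Theta(x_{n-1})-\Theta(x_n)\big),\qquad K=(d-1)^2\|a_{n-1}\|^2,\qquad K^+=d^2\|a_n\|^2 .$$
Inequality (3.7) with $\sigma=1$ and $y=x_{n-1}$, together with (3.8), gives
$$P\ge2\langle r_n,da_n\rangle-\|r_n\|^2+\|\xi_n\|^2=K^+-K+\|\xi_n\|^2.\tag{3.11}$$
From $x_{n-1}=x_n+da_n$ and (3.9), we get
$$\|x_{n-1}-q\|^2\ge\|x_n-q\|^2+2d\big(\bar\Theta(x_n)-\Delta_n\big)+K^+.\tag{3.12}$$
The definition of $\ell_n$ yields
$$2\Delta_n=(1-d^{-1})\big(2\Delta_{n-1}-P+2d\langle a_{n-1},a_n\rangle\big)+d^{-1}\big(\|r_n\|^2-\|\xi_n\|^2\big).$$
By (3.8), $\|r_n\|^2=K^++K-2d(d-1)\langle a_{n-1},a_n\rangle$. The inner products cancel, which leaves
$$2\Delta_n-2(1-d^{-1})\Delta_{n-1}=-(1-d^{-1})P+d^{-1}\big(K^++K-\|\xi_n\|^2\big).\tag{3.13}$$

Put $\beta=(w-s)/d$, so that $B^+=d^2(w-2\beta+1)$. By (3.12) and (3.13), the left side of (3.10) minus its right side is at most
$$\begin{aligned}&-sP+(w-2\beta)K^+-wK+w\|\xi_n\|^2-(w-s-\beta)P+\beta\big(K^++K-\|\xi_n\|^2\big)\\&\qquad=-(w-\beta)\big(P-K^++K-\|\xi_n\|^2\big).\end{aligned}$$
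This is nonpositive by (3.11), since $w-\beta=w(1-d^{-1})+s/d\ge0$. □

**(A3) Conclusion.** We use Proposition 3.4 with $(s,w)=(s_{n-1},w_n)$. By (3.3), $w_n(d_n-1)^2=b_{n-1}^2$ and $B^+=b_n^2$. The first condition in (3.4) allows us to chain the inequalities, and we obtain
$$E_N(s_N,b_N^2,w_N-s_N)+\sum_{n\le N}w_n\|\xi_n\|^2\le R^2 .$$
By (3.9),
$$\|x_N-q\|^2+b_N^2\|a_N\|^2\ge2b_N\langle a_N,x_N-q\rangle\ge2b_N\big(\bar\Theta(x_N)-\Delta_N\big).$$
The energy is therefore at least $2(s_N+b_N)\bar\Theta(x_N)+2(w_N-s_N-b_N)\Delta_N$. The last term is nonnegative by (3.4). □

## 4. LOWER BOUNDS IN A GENERAL FRAMEWORK

In this section $f=0$ and, after a translation, $x_0=0$. Thus $\xi_n=p_n-x_n$.

### 4.1. A lower bound for light weights

**Lemma 4.1.** *If $w$ is light and an algorithm $\mathcal A$ attains $(\tau,w)$, then $\tau\le A_N$.*

*Proof.* Suppose that $\tau>A_N$. Fix $\rho\in(0,1)$ and $\gamma_1>0$, and put $h_0=1+\gamma_1^2$. We construct $g$ while running $\mathcal A_\rho$.

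**(b1) The answers.** On receiving $p_n$, choose a unit vector $e_n$ orthogonal to $p_1,\dots,p_n,e_1,\dots,e_{n-1}$. If $n\ge2$, set $\gamma_n=\sqrt{h_{n-1}/t_n}$. Define
$$\phi_n(x)=h_{n-1}+\gamma_n\langle e_n,x\rangle,\qquad g_n=\max_{k\le n}\phi_k,$$
and answer with $x_n=\mathrm{prox}_{g_n}(p_n)$ and $g_n(x_n)$.

The vector $\xi_n\in\partial g_n(x_n)$ is a convex combination of $\gamma_1e_1,\dots,\gamma_ne_n$. Let $\lambda_n\in[0,1]$ be the coefficient of $\gamma_ne_n$. Since $p_n\perp e_n$, we have
$$\|\xi_n\|^2\ge\lambda_n^2\gamma_n^2,\qquad h_n:=\phi_n(x_n)=h_{n-1}-\lambda_n\gamma_n^2 .\tag{4.1}$$
In particular, $\lambda_1=1$ and $h_1=1$. For $n\ge2$ we have $t_n^2\ge A_n>t_n$, hence $t_n>1$. The construction is therefore well defined, and
$$1=h_1\ge\dots\ge h_N\ge\underline h:=\prod_{n=2}^N(1-t_n^{-1})>0 .$$

**(b2) Consistency.** Let $g=\max\{0,g_N\}$. For $k>n$, the point $x_n\in\operatorname{span}\{p_n,e_1,\dots,e_n\}$ is orthogonal to $e_k$. Hence
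$$\phi_k(x_n)=h_{k-1}\le h_n\le g_n(x_n).$$
As $h_n>0$, it follows that $g\ge g_n$ with equality at $x_n$. So $\xi_n\in\partial g(x_n)$, and all the answers are correct for $g$.

The nonnegative function $g$ vanishes at $q=-\sum_{n\le N}(h_{n-1}/\gamma_n)e_n$. Consequently $\min g=0$, $g(x_N)\ge h_N$ and
$$R^2\le\|q\|^2=\frac{h_0^2}{\gamma_1^2}+\sum_{n=2}^Nt_n^2\gamma_n^2\le C:=\frac{h_0^2}{\gamma_1^2}+A_N .$$

**(b3) The balance of each step.** For $n\ge2$, we use $h_{n-1}=t_n\gamma_n^2$ and $2A_n=t_n^2+w_n$ to obtain
$$\begin{aligned}2A_nh_n-2A_{n-1}h_{n-1}+w_n\lambda_n^2\gamma_n^2-t_n^2\gamma_n^2&=\gamma_n^2\big(t_n^2-2A_n\lambda_n+w_n\lambda_n^2\big)\\&=\gamma_n^2(1-\lambda_n)(t_n^2-\lambda_nw_n).\end{aligned}\tag{4.2}$$
This is nonnegative, because $w_n\le A_n\le t_n^2$. For $n=1$, we have $A_1=t_1$ and $w_1=1-(t_1-1)^2$, so that
$$2A_1h_1+w_1\gamma_1^2-h_0^2/\gamma_1^2=-\delta,\qquad\text{where }\delta:=\big((t_1-1)\gamma_1-\gamma_1^{-1}\big)^2 .$$
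Adding these relations and using (4.1) gives
$$2A_Nh_N+\sum_{n\le N}w_n\|\xi_n\|^2\ge\|q\|^2-\delta .$$
A comparison with (2.1) now yields
$$2(\tau-A_N)\underline h\le\delta+(\rho^{-2}-1)C .$$
We first let $\rho\to1$. We then choose $\gamma_1=(t_1-1)^{-1/2}$ if $t_1>1$, and let $\gamma_1\to\infty$ if $t_1=1$. Since $\underline h>0$ depends on neither parameter, we reach a contradiction. □

### 4.2. A lower bound for arbitrary positive weights

**Lemma 4.2.** *Let $w\in(0,\infty)^N$ and let $\mathcal A$ be an algorithm.*

**(i1)** *If $\mathcal A$ attains $(\tau,w)$, then (3.3) is real for $n\le N$, and $\tau\le s_N+b_N$.*

**(i2)** *If $\mathcal A$ attains both $(0,w)$ and $(\tau,0)$, then $\tau\le2s_N$.*

*Proof.* Fix $\rho\in(0,1)$ and a unit vector $e$. Primes refer to the weights $w'=\rho^2w$. For $m\ge0$, consider
$$g^m(x)=\begin{cases}-\langle e,x\rangle&\text{if }\langle e,x\rangle\le m,\\+\infty&\text{otherwise.}\end{cases}\tag{4.3}$$
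For this function, $\min g^m=-m$ and $R=m$.

Feed $\mathcal A_\rho$ with the answers of the linear function $-\langle e,\cdot\rangle$, so that $x_n=p_n+e$ and $\|\xi_n\|=1$. Define the records $m_0=0$ and $m_n=\max\{m_{n-1},\langle e,x_n\rangle\}$. The first $n$ answers are correct for every $g^m$ with $m\ge m_n$. Applying (2.1) to $g^{m_n}$ gives
$$W_n'\le m_n^2.\tag{4.4}$$

On $g^{m_{n-1}}$, the first $n-1$ answers are unchanged, so the $n$-th query is still $p_n$. Its distance to the domain is $(\langle e,p_n\rangle-m_{n-1})_+$. Thus (2.1) also gives
$$W'_{n-1}+w_n'\big(\langle e,p_n\rangle-m_{n-1}\big)_+^2\le m_{n-1}^2 .$$
It follows that
$$m_n\le m_{n-1}+1+\sqrt{(m_{n-1}^2-W'_{n-1})/w'_n}.$$
By induction, using (4.4), the primed recursion (3.3) is real and $m_n\le s_n'$.

Now take $m=m_N+h$ with $h>0$. Then $g^m(x_N)-\min g^m\ge h$. In case (i1), we obtain $2\rho^2\tau h+W_N'\le(m_N+h)^2$. Dividing by $2h$ and taking the infimum over $h$ leads to
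$$\rho^2\tau\le m_N+\sqrt{m_N^2-W'_N}\le s_N'+b_N'.$$
In case (i2), the choice $h=m_N$ gives $\rho^2\tau\le2m_N\le2s_N'$.

Finally, let $\rho\to1$. By induction and continuity, (3.3) is real for $w$ and $(s_n',b_n')\to(s_n,b_n)$. Both claims follow. □

## 5. MAIN OPTIMALITY RESULTS

### 5.1. The case of a finite horizon

**Theorem 5.1.** *In the setting of Definition 1.1, let $w=(w_1,\dots,w_N)$.*

**(i1)** *If $w$ is light, then $\tau^*(w)=A_N$, and this value is attained by Algorithm I.*

**(i2)** *If $w$ is heavy, then $\tau^*(w)=s_N+b_N$, and this value is attained by Algorithm II.*

*Proof.* Item (i1) combines Lemmas 3.1 and 4.1. Item (i2) combines Lemmas 3.2 and 4.2. □

The proofs show that $\dim H\ge2N$ suffices for (i1), and that $\dim H\ge1$ suffices for (i2).

**Remark 5.2.** Here are three instances of the theorem.

**(r1)** For $\kappa\in[1,2]$, let $t_n$ be the positive root of $t_n^2=\kappa(A_{n-1}+t_n)$. The weights $w_n=(2-\kappa)A_n$ are light. Since $A_n\to\infty$ and $A_{n-1}/A_n\to1$, we have $\sqrt{A_n}-\sqrt{A_{n-1}}\to\sqrt\kappa/2$. Hence
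$$\frac{A_n}{n^2}\to\frac\kappa4,\qquad\frac{w_n}{n^2}\to\frac{\kappa(2-\kappa)}4.\tag{5.1}$$
For $\kappa=1$, Algorithm I is FISTA and $w_n=A_n=t_n^2$.

**(r2)** The weights $w_n=2n-1$ are heavy, with $d_n=1$, $s_n=n$ and $b_n=0$. The plain forward-backward algorithm is therefore exactly optimal for them.

**(r3)** The weights of FISTA are also heavy. Indeed, put $t_0=0$ and suppose that $s_{n-1}+b_{n-1}=t_{n-1}^2=t_n^2-t_n$. Then $t_nd_n=t_n^2-s_{n-1}$, and (3.3) gives $b_n=(t_n-1)d_n$ and $s_n+b_n=t_n^2$. All the conditions in (3.4) hold with equality.

### 5.2. The case of quadratic weights

**Theorem 5.3.** *In the setting of Definition 1.1, let $c>0$.*

**(i1)** *Let $(w_n)_{n\ge1}$ be positive, with $\liminf w_n/n^2\ge c$. Suppose that, for every $N$, the pair $(\tau_N,(w_1,\dots,w_N))$ is attained by some algorithm, which may depend on $N$. Then $c\le4/9$, and*
$$\limsup_{N\to\infty}\frac{\tau_N}{N^2}\le\frac{1+\sqrt{1-4c}}4\qquad\text{if }c\le\tfrac14,\tag{5.2}$$
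$$\tau_N\le N^{1/\sqrt c+o(1)}\qquad\text{if }c>\tfrac14.\tag{5.3}$$
*The bounds $c\le4/9$ and (5.3) remain true if each of the two terms on the left of (1.4) is only required to be at most $R^2$.*

**(i2)** *For every $c\in(0,4/9]$, there are positive weights $w_n\sim cn^2$ and a single algorithm, with coefficients fixed in advance, that attains $(\tau_N,(w_1,\dots,w_N))$ for all $N$, where*
$$\tau_N\sim\frac{1+\sqrt{1-4c}}4N^2\quad\text{if }c\le\tfrac14,\qquad\quad\tau_N\sim N^{1/\sqrt c}\log N\quad\text{if }c>\tfrac14 .$$

*Proof.* We proceed in three steps.

**(b1) Proof of (5.2).** Fix $c'\in(0,c)$. Run (3.1) with the weights $\tilde w_n=\min\{w_n,A_{n-1}\}$, defined along with the recursion. They are light and do not exceed $w_n$, so Lemma 4.1 gives $\tau_N\le A_N$.

For large $n$, we have $t_n\le2+\big(\max\{2A_{n-1}-c'n^2,A_{n-1}\}\big)^{1/2}$. Therefore
$$2\big(\sqrt{A_n}-\sqrt{A_{n-1}}\big)\le\frac2{\sqrt{A_{n-1}}}+\Big(\max\Big\{2-\frac{c'n^2}{A_{n-1}},\,1\Big\}\Big)^{1/2}.$$
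Let $K=\limsup4A_n/n^2$. Since $A_n\ge n$, taking Cesàro means shows that $K\le2$. If $K>1$, the same argument gives $K\le2-4c'/K$. In all cases, $K\le1+\sqrt{1-4c'}$. It remains to let $c'\to c$.

**(b2) Proof of $c\le4/9$ and of (5.3).** Fix $0<c'<\min\{c,1\}$ and put $p=1/\sqrt{c'}>1$. By Lemma 4.2, under either form of the hypothesis, (3.3) is real for all $n$ and $\tau_N\le2s_N$. Since $b_{n-1}\le s_{n-1}$, we have for large $n$
$$s_n\le(1+p/n)s_{n-1}+1 .$$
The product $\prod_{k\le n}(1+p/k)$ is of order $n^p$, and $\sum_nn^{-p}<\infty$. Dividing by this product shows that $s_n=O(n^p)$.

On the other hand, $s_n^2\ge W_n\ge c'n^3/3$ for large $n$. Hence $p\ge3/2$, that is, $c'\le4/9$. As $c'$ was arbitrary, we obtain $c\le4/9$ and then (5.3).

**(b3) Proof of (i2).** For $c\le1/4$, use Lemma 3.1 and (5.1) with $\kappa=1+\sqrt{1-4c}$.

For $1/4<c\le4/9$, put $p=1/\sqrt c\in[3/2,2)$. For large $j$, define
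$$\hat s_j=j^p\log j,\qquad\hat d_j=\hat s_j-\hat s_{j-1},\qquad\hat B_j=\hat s_j^2-j^3,\qquad\hat w_j=\frac{\hat B_{j-1}}{(\hat d_j-1)^2}.$$
Then $\hat B_j\sim\hat s_j^2$, $\hat d_j\sim pj^{p-1}\log j$ and $\hat w_j\sim cj^2$. The ratios $\hat B_j/\hat B_{j-1}$ and $(\hat d_{j+1}-1)/(\hat d_j-1)$ are both $1+O(1/j)$, so $\hat w_{j+1}-\hat w_j=O(j)$. In contrast, $(\hat w_{j+1}-\hat s_j)/\hat d_{j+1}$ is of order $j^{3-p}/\log j$, with $3-p>1$.

We can thus fix $m$ such that, for all $j\ge m$, we have $\hat d_j>1$, $\hat B_j\ge0$ and
$$0<\hat s_j\le\hat w_j\le j^3-(j-1)^3,\qquad(\hat w_{j+1}-\hat s_j)\big(1-\hat d_{j+1}^{-1}\big)\le\hat w_j-\hat s_j.\tag{5.4}$$
Choose an integer $k\ge2\max\{\hat B_m+1,\hat w_m\}$. We run Algorithm II with
$$(d_n,w_n)=\begin{cases}(1,\,2n-1)&\text{if }n<k,\\(1,\,3k/2)&\text{if }n=k,\\(\hat d_{n-k+m},\,\hat w_{n-k+m})&\text{if }n>k.\end{cases}$$

For $n\le k$, apply Proposition 3.4 with $s=n-1$. This gives (1.4) with $\tau_N=N$ for $N\le k$, and
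$$E_k(k,\,k/2-1,\,k/2)+\sum_{n\le k}w_n\|\xi_n\|^2\le R^2 .$$
By the choice of $k$, the inequality
$$E_N(\hat s_j,\hat B_j,\hat w_j-\hat s_j)+\sum_{n\le N}w_n\|\xi_n\|^2\le R^2,\qquad j=N-k+m,\tag{5.5}$$
holds for $N=k$.

To pass from $N-1$ to $N$, apply Proposition 3.4 with $(s,d,w)=(\hat s_{j-1},\hat d_j,\hat w_j)$. Here $w(d-1)^2=\hat B_{j-1}$ and
$$B^+=\hat B_j+j^3-(j-1)^3-\hat w_j\ge\hat B_j .$$
Together with (5.4), this proves (5.5) for all $N\ge k$. Every term of the energy in (5.5) is nonnegative, so we may take $\tau_N=\hat s_{N-k+m}$. □

### 5.3. The particular case of smooth minimization

The results carry over to the usual first-order oracle, in which no proximal index has to be prescribed.

**Corollary 5.4.** *Let $L>0$, and let $F$ range over the convex functions on $H$ that have a minimizer and an $L$-Lipschitz continuous gradient. Consider deterministic methods that evaluate $(F,\nabla F)$ at points $p_1,\dots,p_N$. If $w$ is light or heavy, the largest $\tau$ for which such a method can guarantee*
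$$\frac{2\tau}L\Big(F(p_N)-\frac{\|\nabla F(p_N)\|^2}{2L}-\min F\Big)+\frac1{L^2}\sum_{n\le N}w_n\|\nabla F(p_n)\|^2\le R^2\tag{5.6}$$
*is the value given by Theorem 5.1. In particular, let $t_1=1$ and $t_n=\frac12\big(1+\sqrt{1+4t_{n-1}^2}\big)$. Nesterov's method satisfies*
$$t_N^2\big(F(p_N)-\min F\big)+\frac1{2L}\sum_{n<N}t_n^2\|\nabla F(p_n)\|^2\le\frac{LR^2}2,\tag{5.7}$$
*and no deterministic method guarantees (5.7) with a larger coefficient in place of $t_N^2$.*

*Proof.* We may take $L=1$. A convex function has a $1$-Lipschitz continuous gradient if and only if it is the Moreau envelope, with index $1$, of a proper lower semi-continuous convex function $g$ [3, Chapter 18]. The two functions have the same minimum and minimizers. For $x=\mathrm{prox}_g(p)$, we have
$$\nabla F(p)=p-x,\qquad g(x)=F(p)-\tfrac12\|\nabla F(p)\|^2 .$$
The two oracles are thus equivalent, and (5.6) is (1.4) for $f=0$ with computed subgradients. Both the upper and the lower bounds were proved in a form that covers this case.

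For $w_n=t_n^2$ and $\tau=t_N^2$, Algorithm I becomes Nesterov's method and (5.6) becomes (5.7). Finally, (5.7) with a coefficient $\tau>t_N^2$ would imply (5.6) with that $\tau$ and the same weights, which is impossible. □

The light weights defined by $w_1=\dots=w_{N-1}=0$ and $w_N=A_N$ recover the bound of Drori [6].

**Remark 5.5.** We do not determine $\tau^*(w)$ exactly for weights that are neither light nor heavy. Also, (5.2) concerns the joint inequality (1.4), and we do not claim it when the two terms are bounded separately.

## 6. COMPARING CRIPGA WITH THE OPTIMAL ALGORITHMS

### 6.1. Influence of the relaxation factor

Let $f=0$ and $\kappa\in(1,2)$, and consider Algorithm I with $t_n^2=\kappa A_n$. For $n\ge1$, put $y_n=x_n+(x_n-v_n)/(t_n-1)$. Substituting in (3.5) gives
$$z_n=x_n-\theta_n(y_n-x_n),\qquad y_{n+1}=(1-\kappa_n)y_n+\kappa_nx_n,$$
where
$$\theta_n=\frac{\kappa(t_n-1)}{t_{n+1}},\qquad1-\kappa_n=(1-\kappa)\frac{t_n-1}{t_{n+1}-1}.$$
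This is (1.3) with $\eta_n=0$, $e_*=2/\kappa$, $\nu_n=e_*(t_n-1)\sim n$, and a varying relaxation factor $\kappa_n\to\kappa$.

So, for $f=0$, the optimal curve (5.2) is traced by the over-relaxation of [16, 23] without correction, at the boundary of the condition $e_*>2/\kappa$ imposed in [23].

### 6.2. Influence of the correction term

Since CRIPGA falls under Definition 1.1, no choice of $(\eta_n)$ goes beyond Theorems 5.1 and 5.3. In the range $\kappa<1+\varepsilon$, there is a strict loss.

**Proposition 6.1.** *Consider (1.3) with $z_{-1}=y_0=x_0$, $\nu_n=n+\nu_0$, $\nu_0>0$, $e_*>2/\kappa$, $\eta_n\to\varepsilon\in[0,1)$ and $0<\kappa<1+\varepsilon$. Suppose that it satisfies (1.4), with computed subgradients, for all $N$ and all problems, where $\tau=\tau_N$ and $\liminf w_n/n^2\ge c$. Then, with $a=1-\kappa$,*
$$c\le\frac{(1-a\varepsilon)(1-a^2)(1-\varepsilon^2)}{4(1+a\varepsilon)}<\frac14,\qquad\limsup_{N\to\infty}\frac{\tau_N}{N^2}\le\frac{\kappa(1-\varepsilon)}{2+\kappa e_*}<\frac14 .$$

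*Proof.* We take $f=0$ and $x_0=0$, and we work on the line $\mathbb Re$. Put $U_n=x_n-y_n$. Then (1.3) gives
$$z_n=x_n+\theta_nU_n+\eta_n\xi_n,\qquad U_{n+1}=aU_n+x_{n+1}-x_n,\qquad\theta_n\to\kappa .$$

On the linear function $-x$, we have $\xi_n=-1$ for $n\ge1$, and hence
$$U_{n+1}=\Big(1-\frac{1+\kappa e_*}{n+1+\nu_0+e_*}\Big)U_n+1-\eta_n .$$
By the Stolz–Cesàro theorem, $U_n\sim(1-\varepsilon)n/(2+\kappa e_*)$ and $x_n\sim\kappa nU_n/2$. In particular, $x_n=\max_{j\le n}x_j$ for large $n$. Applying (1.4) to the function (4.3) with $m=2x_N$ gives $\tau_N\le2x_N$. This proves the second claim, since $\kappa(1-\varepsilon)<1$ and $\kappa e_*>2$.

Next, use (4.3) with $m=x_n$, for large $n$. The first $n$ steps are unchanged. Afterwards, the iterates remain at $m$ and satisfy
$$\xi_{j+1}=\theta_jU_j+\eta_j\xi_j,\qquad U_{j+1}=aU_j,$$
for as long as the values $\xi_{j+1}$ so defined are nonnegative.

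Set $\psi_k=\sum_{i=0}^ka^i\varepsilon^{k-i}$. These numbers are positive, because $\varepsilon\ge0$ and $a+\varepsilon>0$. By induction on $k$, we obtain $\xi_{n+1+k}/(\kappa U_n)\to\psi_k$ as $n\to\infty$, for each fixed $k$. Since $\kappa U_n\sim2R/n$, inequality (1.4) forces $4c\sum_k\psi_k^2\le1$. It remains to note that
$$\sum_{k\ge0}\psi_k^2=\frac{1+a\varepsilon}{(1-a\varepsilon)(1-a^2)(1-\varepsilon^2)}\ge1+(a+\varepsilon)^2>1 .\qquad\square$$

In this range, FISTA is therefore strictly better than CRIPGA for both worst-case constants. For $\kappa=1$, a correction with limit $\varepsilon$ lowers the attainable value of $c$ from $1/4$ to at most $(1-\varepsilon^2)/4$. This does not conflict with the gains that [23] observes on particular problems.
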